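\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Toss}{\mathsf{Toss}}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{Perfectly Cheat-Sensitive Quantum Two-Party Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum mechanics cannot stop one of two mistrustful parties from cheating, but it may expose him. A protocol is perfectly cheat-sensitive if a party who runs no risk of being caught gains nothing. The existence of such protocols has been open even for coin tossing and bit commitment. In this paper, we construct them for these two tasks and for every two-party isometry, with no setup and no computational or relativistic assumption. A cheater who is caught with probability $p$ is simulated, up to error $O(\sqrt{p\ln(e/p)})$, by one ideal call to the isometry. The expected number of messages is constant. We also prove that (1) no protocol of bounded size is perfectly cheat-sensitive for coin tossing or bit commitment; (2) our error bound is optimal up to the logarithm; (3) a classical function with a common output can be computed with perfectly cheat-sensitive privacy if and only if it has no embedded OR. In particular, two data owners can train a support vector machine so that an undetectable cheater learns only the support vectors. This is impossible classically.
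\end{abstract}

\section{Introduction}
Two parties who train a classifier on their joint data would like to learn the classifier and little else. Unconditional security for such tasks is in general impossible, even with quantum communication \cite{Mayers,LoChau,Lo}. A weaker guarantee may survive, because reading a quantum state disturbs it. Aharonov, Ta-Shma, Vazirani and Yao \cite{ATVY} and Hardy and Kent \cite{HK} proposed that cheating should always carry a risk of detection. Ying, Ying and Feng \cite{YYF} brought this idea to machine learning. Their data provider lends each training example to the learner, takes it back, and tests it for disturbance.

It has remained unclear whether two parties can both be protected in this way. A state can be tested only by the party who holds all of it, so the tester has to be chosen by a coin, and the coin can be attacked too. Ishizaka \cite{Ishizaka} showed that this breaks the cheat-sensitive commitments suggested in \cite{ATVY,HK}. He left open whether cheat-sensitive bit commitment and cheat-sensitive unbiased coin tossing exist at all. The wider question, which computations admit cheat-sensitive protocols, was asked by Hardy and Kent \cite{HK} and again by Mochon \cite{Mochon07}. To our knowledge, these questions have not been settled. The protocol of \cite{YYF} does not settle them, as Example \ref{ex:attack} shows.

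This paper answers Ishizaka's two questions, and answers the wider one for isometries and for classical functions with a common output. The main results are as follows:
\begin{itemize}
\item Every two-party isometry has a perfectly cheat-sensitive protocol (Theorem \ref{thm:main}), and so do coin tossing and bit commitment (Theorems \ref{thm:coin} and \ref{thm:commit}). Honest parties never accuse each other. A cheater caught with probability $p$ gains $O(\sqrt{p\ln(e/p)})$, with a constant that depends neither on the task nor on its size.
\item Our protocols use a constant expected number of messages, but have no worst-case bound. This is necessary: every bounded coin tossing protocol can be biased undetectably. The square root in the error is necessary too (Theorem \ref{thm:limits}).
\item For classical functions we determine when an undetectable cheater can be held to one classical input and its output (Theorem \ref{thm:functions}). The resulting class contains the training of support vector machines, which has no such classical protocol (Corollary \ref{cor:svm}).
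\end{itemize}

Section \ref{sec:pre} fixes the model. Section \ref{sec:system} describes the protocol, and Section \ref{sec:analysis} states its guarantees and their limits. Section \ref{sec:learning} treats classical functions and learning, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsection{Related Works}
Bit escrow \cite{ATVY} lets one of the two parties test the other. Spekkens and Rudolph \cite{SR} give a weak coin toss in which one party, but not both, has no undetectable advantage. Coin tossing with a fixed fine for cheating is studied in \cite{ABDR,Mochon07,AMMS}, and related trade-offs for commitments in \cite{BCHLW,JLM}. Dupuis, Nielsen and Salvail \cite{DNS} evaluate any unitary privately against adversaries who could pass an audit at every step, but they assume ideal swap and oblivious transfer boxes. The classical counterpart of our notion is covert security \cite{AL}, whose general protocols need computational assumptions.

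The impossibility results of \cite{Lo,Colbeck,BCS,HW} concern classical tasks. Their attacks run the honest protocol in superposition, so no test detects them. Theorem \ref{thm:main} says that the choice of a quantum input is the only freedom an undetectable cheater need be left with.

Several of our ingredients are borrowed. Choosing the tester by a coin comes from \cite{ATVY,HK}. Lending data in superposition and testing it afterwards comes from \cite{GLM,YYF}. Testing one of two entangled pairs is used in \cite{ColbeckCoin}, and coins built from alternating entangled pairs in \cite{Mochon07}. Mochon \cite{Mochon04} observed that protocols of unbounded length may escape impossibility proofs for a fixed number of rounds.

\section{Preliminary}\label{sec:pre}

\subsection{Two-Party Computation}
Alice and Bob share a noiseless quantum channel and nothing else. Each step of an honest party involves finitely many qubits. An honest party may \emph{reject}, in which case she outputs $\bot$ and stops. Two honest parties must halt with probability 1 and never reject. A protocol is \emph{bounded} if its number of messages and its number of qubits are bounded in advance.

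A cheater may apply any quantum operations to a separable memory. We write $p$ for the probability that he is rejected. A run that never ends counts as rejected, although such runs have probability 0 in our protocols. We assume that the cheater sends every message that is due. Nothing is lost if walking away counts as being caught, because replacing missing messages by blank ones changes the run only on an event already counted in $p$.

\begin{prob}\label{prob:U}
Let $U:A\otimes B\to A'\otimes B'$ be an isometry between finite-dimensional spaces. Alice holds $A$ and Bob holds $B$. How can they apply $U$, with $A'$ going to Alice and $B'$ to Bob, so that neither can do anything more without risking rejection?
\end{prob}

A special case is the preparation of $\ket{\Phi}=(\ket{00}+\ket{11})/\sqrt2$. Measuring this state gives \emph{coin tossing}, in which honest parties output the same uniformly random bit. For a cheating strategy in a coin toss, $P_t$ is the probability that the honest party outputs $t$. Thus $P_0+P_1+p=1$.

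\subsection{Privacy Metric}
Let a cheating Bob start with a finite-dimensional register $E$ and end with a register $E'$. A \emph{simulator} is a pair of channels $E\to B\otimes E_1$ and $B'\otimes E_1\to E'$. The \emph{ideal run} applies the first channel, then $U$, then the second channel.

\begin{defi}\label{def:sensitive}
A protocol for $U$ is \emph{$\omega$-sensitive} if honest parties implement $U$ exactly and the following holds, together with its counterpart for a cheating Alice. For every cheating Bob and every $p\in[0,1]$ there is a simulator such that, for every state of $A$, $E$ and a reference $R$ on which Bob is rejected with probability at most $p$, the real and ideal states of $A'E'R$ have trace distance at most $\omega(p)$. The protocol is \emph{perfectly cheat-sensitive} if one can take $\omega(0)=0$.
\end{defi}

We may take the input state pure and $R$ finite-dimensional. The simulator need not be efficient. Throughout,
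\[
h(p)=\sqrt{p\ln(e/p)},\qquad h(0)=0 .
\]
The function $h^2$ is concave and increasing on $[0,1]$, and $h(p)\ge\sqrt p$. All implicit constants are absolute.

\section{A Cheat-Sensitive Quantum Data System}\label{sec:system}

\subsection{The Design Idea}
If Bob sends his input to Alice and she applies $U$ herself, then Alice needs no protection. The same is true of Bob if he does the work. We run these two procedures in superposition, controlled by a shared pair $\ket{\Phi}$. Honest parties get the same result in both branches, so the pair is left intact. A party who finds it intact knows that the other branch agrees with the one that she carried out herself.

A coin decides who inspects the pair. The main difficulty is to build a coin that neither party can bias undetectably. We start from the following observation.

\begin{exam}
A first party $F$ draws a bit $a$, equal to 1 with probability $3/4$. A second party $S$ draws a bit $b$, equal to 1 with probability $2/3$. The coin is 0 if $a=b=1$, and 1 otherwise. The events
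\[
a=0,\qquad (a,b)=(1,0),\qquad (a,b)=(1,1)
\]
have probabilities $1/4$, $1/4$ and $1/2$. Either party can change the third probability by drawing his own bit differently, but he then makes the first two unequal. If the first two events are kept in superposition, any bias leaves a trace that can be tested.
\end{exam}

The parties need another coin to decide who tests this leftover state. They need it only half of the time, so they can toss it recursively. A bias in the inner coin can hide a bias in the outer one, which is Ishizaka's attack. However, when the roles alternate, a small bias is halved every two levels. An undetectable bias must therefore be zero.

\subsection{Notations in the Protocol}
A party \emph{audits} a shared pure state as follows. The other party sends her his part. She measures the projector onto the state, and rejects if the measurement fails.

The procedure $\Share(\theta,X)$ produces one pair $\sqrt{1-\theta}\ket{00}+\sqrt\theta\ket{11}$. The party other than $X$ prepares two such pairs and sends one qubit of each to $X$. Then $X$ picks one pair uniformly at random and audits it. The other pair is kept.

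A \emph{blank} register is one in the state $\ket0$. We fix a unitary $\hat U$ on $ABA'B'$ that maps $\ket\psi\ket0\ket0$ to $\ket0\ket0\otimes U\ket\psi$.

\subsection{System Description}

\begin{alg}[$\Toss(F,S)$]\label{alg:toss}\leavevmode
\begin{enumerate}
\item Run $\Share(3/4,F)$, and call the resulting pair $a$.
\item Run $\Share(2/3,S)$, and call the resulting pair $b$.
\item Each party measures the projector onto $\ket{11}$ on her own two qubits and announces the result. If her own result is $11$, she outputs 0 and stops.
\item Otherwise honest parties now share
\[
\ket\chi=\sqrt{1/6}\,\ket{00}_F\ket{00}_S+\sqrt{1/3}\,\ket{01}_F\ket{01}_S+\sqrt{1/2}\,\ket{10}_F\ket{10}_S .
\]
Run $\Toss(S,F)$, with the roles exchanged, and let $t$ be its result.
\item If $t=0$ then $F$ audits $\ket\chi$, and if $t=1$ then $S$ does. Output 1.
\end{enumerate}
\end{alg}

A rejection at any depth ends the whole protocol. Honest parties stop at each level with probability $1/2$.

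In the next algorithm, a condition on $c_A$ or $c_B$ denotes a controlled operation, not a measurement. The registers $A'$ and $B'$ start blank.

\begin{alg}[Evaluation of $U$]\label{alg:eval}\leavevmode
\begin{enumerate}
\item Alice prepares $\ket\Phi$ on qubits $c_A,c_B$ and sends $c_B$ to Bob.
\item Run $\Toss(\text{Alice},\text{Bob})$. If the result is 1, both flip their control qubits.
\item Bob takes a blank $M$, swaps it with $B$ if $c_B=0$, and sends $M$. Alice takes a blank $M'$, applies $\hat U$ to $AMA'M'$ if $c_A=0$, and sends $M'$. Bob swaps $M'$ with $B'$ if $c_B=0$.
\item Repeat Step 3 with the parties exchanged and with control value 1.
\item Run $\Toss(\text{Alice},\text{Bob})$. If the result is 0, Alice audits $\ket\Phi$ on $c_Ac_B$. Otherwise Bob does. Output $A'$ and $B'$.
\end{enumerate}
\end{alg}

With honest parties, both branches end Step 4 with $U\ket\psi$ in $A'B'$ and with all input and message registers blank. So the audit passes and the output is exact. Apart from the two tosses, the cost is six messages and two controlled uses of $\hat U$.

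\section{Privacy Analysis}\label{sec:analysis}

\subsection{Examples of Attacks}

\begin{exam}[Attack by superposed functions]\label{ex:attack}
In the data system of \cite{YYF}, Bob applies a phase oracle for his function $f$ to three states in turn. One gives Alice $f(x)$ for her example $x$. The other two are tests, and both give $f(v)$ for the same random string $v$. Every fixed $f$ passes the tests with certainty, and hence so does every superposition of functions.

Let Bob hold the uniform superposition of all strings $s$ and use $f(v)=s\cdot v\bmod 2$. Afterwards he holds the uniform superposition of those $s$ with given values of $s\cdot x$ and $s\cdot v$. A measurement in the Hadamard basis returns a uniform element of the span of $x$ and $v$. He obtains $x$ with probability at least $1/4$ and is never caught. So Theorem 4.1 of \cite{YYF} does not hold as stated. The attack is of the kind used in \cite{HW}, and it illustrates why Definition \ref{def:sensitive} allows the simulator a quantum input.
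\end{exam}

\begin{exam}[Attack by measurement]\label{ex:measure}
In Algorithm \ref{alg:eval}, Bob may measure $c_B$ after Step 2. If he finds 1, he can read Alice's classical input in Step 4. This destroys the control pair, and with honest tosses he is caught with probability $1/4$. The protocol exposes theft, but does not prevent it.
\end{exam}

\subsection{Theoretical Analysis}

\begin{thm}\label{thm:coin}
In Algorithm \ref{alg:toss}, every strategy of either party satisfies
\[
|P_t-1/2|=O(h(p))\qquad(t=0,1).
\]
Against every strategy, the recursion goes beyond level $k$ with probability at most $(24/25)^k$.
\end{thm}

Our main result follows from this theorem and a composition lemma.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every isometry $U$, Algorithm \ref{alg:eval} is $Ch$-sensitive. In particular it is perfectly cheat-sensitive. Its expected number of messages is $O(1)$ against every cheater.
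\end{thm}

The coin also completes the commitment scheme suggested in \cite{ATVY,HK}. To commit to $b\in\{0,1\}$, Alice prepares two qutrits in the state $\ket{\psi_b}=(\ket{22}+\ket{bb})/\sqrt2$ and sends one to Bob. To unveil, she announces $b$, and Algorithm \ref{alg:toss} decides who audits $\ket{\psi_b}$.

\begin{thm}\label{thm:commit}
This commitment has the following properties.
\begin{enumerate}
\item \emph{Sealing.} Suppose that Bob records a classical value $g$ before the unveiling, and is rejected with probability at most $p$ for each $b$. Then the laws of $g$ for $b=0$ and $b=1$ are at distance $O(h(p))$.
\item \emph{Binding.} Alice's commit stage determines numbers $\pi_0,\pi_1$ such that, in every continuation with rejection probability $p$, Bob accepts $b$ with probability $\pi_b+O(h(p))$.
\end{enumerate}
\end{thm}

At $p=0$ these are the two requirements of Hardy and Kent \cite{HK}. The next theorem shows why bounded protocols have failed to meet them.

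\begin{thm}\label{thm:limits}\leavevmode
\begin{enumerate}
\item In every bounded coin tossing protocol, some party has a strategy with $p=0$ and $P_0\neq1/2$. No bounded commitment is both sealing and binding at $p=0$.
\item In every coin tossing protocol and for every $d\in(0,1]$, some party has a strategy with $p\le d$ and $P_0-P_1>\sqrt p$.
\end{enumerate}
\end{thm}

\begin{rem}
One may make the parties reject when the recursion goes beyond level $k$. Each toss then has $O(k)$ messages and raises a false alarm with probability $2^{-k}$. The error bounds above still hold, since the cut changes a run only when it causes a rejection.
\end{rem}

\section{Cheat-Sensitive Learning of a Linear Classifier}\label{sec:learning}

\subsection{Classical Functions}
Let $f:\mathcal X\times\mathcal Y\to\mathcal Z$ be a function on finite sets, whose value is to go to both parties. We now ask for more than Definition \ref{def:sensitive}: even superposed inputs should be useless.

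\begin{defi}\label{def:private}
A protocol computes $f$ \emph{$\omega$-privately} if honest parties both output $f(x,y)$ and the following holds, together with its counterpart for a cheating Alice. For every cheating Bob with a fixed initial state and every $p$, there are a distribution $\mu$ on $\mathcal Y$ and states $\sigma_{y,z}$ with this property. For every $x$ on which he is rejected with probability at most $p$, the joint state of Alice's output and his registers is within $\omega(p)$ of
\[
\sum_y\mu(y)\,\ket{f(x,y)}\bra{f(x,y)}\otimes\sigma_{y,f(x,y)} .
\]
\end{defi}

This is a stand-alone notion. Unlike the notion ruled out in \cite{BCS}, it involves no reference entangled with the cheater.

An \emph{embedded OR} in $f$ is a choice of inputs with
\begin{equation}\label{eq:or}
f(x_0,y_0)=f(x_0,y_1)=f(x_1,y_0)\neq f(x_1,y_1).
\end{equation}
Kilian \cite{Kilian} showed that this condition characterises the functions from which oblivious transfer can be built.

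\begin{thm}\label{thm:functions}
If $f$ has no embedded OR, then Algorithm \ref{alg:eval}, applied to
\[
U_f\ket x\ket y=\ket{x,f(x,y)}\ket{y,f(x,y)}
\]
and followed by measurement of the value, computes $f$ $Ch$-privately. If $f$ has an embedded OR, then no protocol computes $f$ $\omega$-privately with $\omega(0)=0$.
\end{thm}

\subsection{Training on Joint Data}
The basic step of the perceptron, testing whether $\vec w\cdot\vec x+b>0$, has an embedded OR. So this step cannot be protected for both parties in the sense of Definition \ref{def:private}. The training of a linear classifier as a whole can be.

Let Alice and Bob hold sets $D_A$ and $D_B$, each of at most $N$ examples $(\vec x,c)$, where $\vec x\in\mathbb R^k$ has fixed precision and $c=\pm1$. The support vector machine is the unique minimiser $\vec w^*$ of
\begin{equation}\label{eq:svm}
\tfrac12\|\vec w\|^2+\sum_{(\vec x,c)\in D_A\sqcup D_B}\max\{0,\,1-c\,\vec w\cdot\vec x\}.
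\end{equation}
An offset can be included as a constant coordinate. The \emph{support vectors} are the examples with $c\,\vec w^*\cdot\vec x\le1$. Let $V_A$ and $V_B$ be those of Alice and of Bob, and put $f_{\rm SVM}(D_A,D_B)=(\vec w^*,V_A,V_B)$.

\begin{cor}\label{cor:svm}
The function $f_{\rm SVM}$ is computed $Ch$-privately by a quantum protocol with $O(1)$ expected messages. Already for $k=4$, $N=2$ and integer coordinates in $[-2,2]$, no classical protocol computes it $\omega$-privately with $\omega(0)=0$.
\end{cor}

\subsection{Comparison with the Classical Methods}
A classical party can copy the transcript without risk. Classical protocols with $\omega(0)=0$ therefore exist only for functions that are private against curious parties, and these were characterised by Kushilevitz \cite{Kushilevitz}. Klauck \cite{Klauck} proved that quantum communication does not enlarge this class if perfect privacy is required at every moment. Corollary \ref{cor:svm} shows that it does enlarge the class once data may be lent and then verifiably returned.

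\section{Conclusion and Discussion}\label{sec:conclusion}
Perfect cheat sensitivity is possible for every two-party isometry, and in general it requires protocols of unbounded size. Some questions remain:
\begin{itemize}
\item \textbf{The exact rate.} Our upper and lower bounds differ by a factor of order $\sqrt{\ln(e/p)}$. We have also not made $C$ explicit, because one step of the proof uses compactness.
\item \textbf{Noise and more parties.} We assume noiseless devices and two parties. The superposition in Algorithm \ref{alg:eval} has a natural analogue with one branch for each of many parties, which we have not analysed.
\end{itemize}

\newpage
\appendix

\section{Proofs for Theorems}
Unless they are named, the honest party is ``she'' and the cheater is ``he''.

\subsection{Proof of Theorem \ref{thm:coin}}
A qubit \emph{reads} $i$ if a measurement in the computational basis would give $i$. Until Step 5, the honest party applies only diagonal operations to the qubits that she keeps from Steps 1 and 2. To compute probabilities of events before Step 5, we may therefore suppose that she measures each of them as soon as it is kept. Conditioning on the result merely gives the cheater a different initial state for what follows.

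\begin{lem}\label{lem:audit}
Suppose that an audited state has weight $\mu_i$ on the value $i$ of one of the auditor's own qubits. Let $v_i$ be the probability that the audit takes place and this qubit reads $i$. Then the audit takes place and passes with probability at most $(\sqrt{\mu_0v_0}+\sqrt{\mu_1v_1})^2$.
\end{lem}
\begin{proof}
Split the audited vector, and a purification of the actual subnormalised state, according to the value of the qubit. Their partial inner product is a sum of two vectors, of norms at most $\sqrt{\mu_0v_0}$ and $\sqrt{\mu_1v_1}$.
\end{proof}

\begin{lem}\label{lem:share}
Consider $\Share(\theta,X)$ with $\theta\ge2/3$.
\begin{enumerate}
\item If $X$ is honest and rejects with probability $q$, then her unaudited qubit reads 1 with a probability within $\sqrt q$ of $\theta$. Rejected runs are included in this probability.
\item Whichever party is honest, with probability at least $1/5$ she rejects or her kept qubit reads 1.
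\end{enumerate}
\end{lem}
\begin{proof}
Let the two qubits received by $X$ read 1 with probabilities $\theta_1$ and $\theta_2$. By Lemma \ref{lem:audit}, the audit of pair $j$ fails with probability at least
\[
\bigl(\sqrt{\theta(1-\theta_j)}-\sqrt{\theta_j(1-\theta)}\bigr)^2\ge(\theta-\theta_j)^2 .
\]
The inequality holds because the sum of the two square roots is at most 1. By convexity, $(\theta_1+\theta_2)/2$ is within $\sqrt q$ of $\theta$, which is part 1.

If $X$ is honest, part 2 follows from $\max\{q,\theta-\sqrt q\}\ge1/5$. If the other party is honest, both of her qubits read 1 with probability $\theta^2>1/5$, whichever pair $X$ picks.
\end{proof}

By part 2, each level ends the descent with probability at least $1/25$, given the past. This is the tail bound of the theorem. We prove the bound on the bias in three steps.

\medskip\noindent
(1) \emph{Relations between two levels.} For a cheater in role $F$ put $r=P_0$, and for a cheater in role $S$ put $r=P_1$. It suffices to bound $|r-1/2|$. The roles are exchanged in Step 4, so in either role the value $r$ of the inner toss is the probability that the honest party becomes the auditor in Step 5.

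Write $p=p_1+p_2+p_3$ for the probabilities of rejection in Steps 1--2, in Step 4 and in Step 5. Let $u_0,u_1,u_2$ be the probabilities that she does not reject in Steps 1--2 and that her qubits read, respectively, $a=0$, $(a,b)=(1,0)$ and $(a,b)=(1,1)$. Then
\begin{equation}\label{eq:u}
u_0+u_1+u_2=1-p_1,\qquad P_0=u_2,\qquad P_1=u_0+u_1-p_2-p_3 .
\end{equation}
If the cheater is $S$, apply Lemma \ref{lem:share} to Step 1. If he is $F$, apply it to Step 2, conditioned on $a=1$. Removing the rejected runs costs at most $p_1\le\sqrt{p_1}$ in probability, so
\begin{equation}\label{eq:pinned}
\text{role }S:\ |u_0-1/4|\le2\sqrt{p_1},\qquad\quad
\text{role }F:\ |u_2-2u_1|\le5\sqrt{p_1}.
\end{equation}

For $i=0,1$, condition on the event defining $u_i$. The cheater's behaviour in Step 4 is then a strategy for the opposite role. Let $r_i$ be its value and $q_i$ its rejection probability, chosen arbitrarily if $u_i=0$. Then $p_2=u_0q_0+u_1q_1$.

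The state $\ket\chi$ has weight $1/2$ on each value of $a$. Lemma \ref{lem:audit} with $v_i=u_ir_i$ gives $p_3\ge(\sqrt{v_0}-\sqrt{v_1})^2/2$. Since $\sqrt{v_0}+\sqrt{v_1}\le\sqrt2$,
\begin{equation}\label{eq:balance}
|u_0r_0-u_1r_1|\le2\sqrt{p_3}.
\end{equation}

\medskip\noindent
(2) \emph{The bias tends to 0 with $p$.} Let $I_X$ be the set of limits of $r$ along sequences of strategies in role $X$ with $p\to0$. It contains $1/2$. Put $\kappa_X=\sup I_X/\inf I_X$.

Given such a sequence, pass to a subsequence on which all $u_i$ and $r_i$ converge, and use the same letters for the limits. Then $u_0r_0=u_1r_1$ by \eqref{eq:balance}. If $u_i>0$, then $q_i\to0$, so $r_i$ belongs to the set $I$ of the opposite role.

In role $S$ we have $u_0=1/4$ and $r=u_0+u_1$. Hence $I_S\subseteq[1/4,1]$ and $\kappa_S$ is finite.

In role $F$ we have $u_0+3u_1=1$ and $r=2u_1$. One of $u_0,u_1$ is positive. Since $\inf I_S>0$, the equation $u_0r_0=u_1r_1$ makes both positive, with $u_0/u_1\in[1/\kappa_S,\kappa_S]$. As $r=2/(3+u_0/u_1)$, we get $\inf I_F>0$ and
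\[
\kappa_F\le\frac{3+\kappa_S}{3+1/\kappa_S}.
\]

Return to role $S$. The same argument gives $u_1/u_0\in[1/\kappa_F,\kappa_F]$. As $r=(1+u_1/u_0)/4$,
\[
\kappa_S\le\frac{1+\kappa_F}{1+1/\kappa_F}=\kappa_F .
\]
Together these give $3\kappa_S+1\le3+\kappa_S$. So $\kappa_S=\kappa_F=1$, and $I_S=I_F=\{1/2\}$.

Call $(\eta,\Lambda)$ \emph{valid} for a role if $|r-1/2|\le\eta+\Lambda p$ for all strategies in that role. We have shown that, for every $\eta>0$, the pair $(\eta,\Lambda)$ is valid for all large $\Lambda$.

\medskip\noindent
(3) \emph{The rate.} Let $(\eta,\Lambda)$ be valid for the opposite role, with $\eta\le1/4$. Put $u=u_0+u_1$ and $\beta=|r-1/2|$. Since $|u_ir_i-u_i/2|\le u_i\eta+\Lambda u_iq_i$, inequality \eqref{eq:balance} gives
\[
|u_0-u_1|\le2(u\eta+\Lambda p_2)+4\sqrt{p_3}.
\]
By \eqref{eq:u},
\begin{align*}
\text{role }F:&\quad r-\tfrac12=\tfrac12\bigl[(u_1-u_0)+(u_2-2u_1)-p_1\bigr],\\
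\text{role }S:&\quad r-\tfrac12=(u_1-u_0)+2(u_0-\tfrac14)-p_2-p_3 .
\end{align*}
Put $m=1$ for role $F$ and $m=2$ for role $S$. With \eqref{eq:pinned}, both cases give
\[
\beta\le m(u\eta+\Lambda p_2)+4\sqrt{p_1}+4\sqrt{p_3}+p .
\]
Now use $u\le1-P_0\le1/2+\beta+p$ and $4\sqrt x\le\Lambda x+4/\Lambda$. It follows that the pair
\begin{equation}\label{eq:step}
\eta'=\frac{m\eta/2+8/\Lambda}{1-m\eta},\qquad \Lambda'=\frac{m\Lambda+2}{1-m\eta}
\end{equation}
is valid for the present role.

Start from a pair $(\eta_0,\Lambda_0)$ valid for $S$. Applying \eqref{eq:step} with $m=1$ and then with $m=2$, repeatedly, gives pairs $(\eta_j,\Lambda_j)$ valid for $S$. As long as $\epsilon_j=\eta_j+1/\Lambda_j$ is below a small absolute constant, we have, for an absolute $K$,
\begin{equation}\label{eq:iterate}
\eta_{j+1}\le(1+K\epsilon_j)\frac{\eta_j}2+\frac K{\Lambda_j},\qquad
2\Lambda_j\le\Lambda_{j+1}\le2(1+K\epsilon_j)\Lambda_j .
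\end{equation}
By step (2) we may take $\eta_0$ small and then $\Lambda_0$ large, so that $\epsilon_0$ is below that constant, $K\epsilon_0\le1/3$ and $K/\Lambda_0\le\eta_0/12$. Induction gives $\Lambda_j\ge2^j\Lambda_0$ and $\eta_j\le(3/4)^j\eta_0$. So $\prod_j(1+K\epsilon_j)$ converges, and \eqref{eq:iterate} yields $\Lambda_j=O(2^j)$ and $2^j\eta_j=O(j+1)$. One more use of \eqref{eq:step} gives the same bounds for $F$.

Thus every strategy satisfies $\beta=O((j+1)2^{-j}+2^jp)$ for all $j\ge0$. If $p=0$, let $j\to\infty$. Otherwise take $2^j$ within a factor 2 of $\sqrt{\ln(e/p)/p}$. In both cases $\beta=O(h(p))$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Purify both parties. Call the cheater's registers, and the records and other registers that the honest party will not use again, \emph{inner}. We may assume that the inner space is infinite-dimensional. A toss halts with probability 1, and her records show when it halted. It is therefore an isometry
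\[
\phi\mapsto\ket0G_0\phi+\ket1G_1\phi+\ket\bot G_\bot\phi ,
\]
where the first register is her result and the operators $G_t$ act on the inner space only. The next lemma replaces it by an ideal coin. We give the cheater a spare qubit in the state $\ket0$, which his own strategy ignores.

\begin{lem}\label{lem:ideal}
For every strategy in Algorithm \ref{alg:toss} and every $p$, there are inner isometries $N_0,N_1$ with the following property. Let $\phi$ be a unit vector of the inner space and any finite-dimensional system $O$, with $\|G_\bot\phi\|^2\le p$. Then the result of the toss on $\phi$ is within $O(h(p))$, in norm, of
\[
\tfrac1{\sqrt2}\bigl(\ket0N_0\phi+\ket1N_1\phi\bigr).
\]
\end{lem}
\begin{proof}
Fix $t\in\{0,1\}$. Let $\mathcal D$ be the convex set of inner density operators $\rho$ of finite rank with $\tr(G_\bot^\dagger G_\bot\rho)\le p$. We may assume it nonempty. For a contraction $N$ put
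\[
\Delta(\rho,N)=\tr(G_t^\dagger G_t\rho)+\tfrac12-\sqrt2\,\mathrm{Re}\,\tr(N^\dagger G_t\rho).
\]

First fix $\rho\in\mathcal D$, with a purification $\phi$ on a finite-dimensional system $O$. By Uhlmann's theorem, the maximum over $N$ of $\mathrm{Re}\,\tr(N^\dagger G_t\rho)$ is the fidelity $\|\sqrt\sigma\sqrt{\sigma_t}\|_1$, where $\sigma$ and $\sigma_t$ are the reductions of $\phi$ and $G_t\phi$ to $O$. By \cite{FC}, some measurement $\{\Pi_j\}$ on $O$ attains the fidelity:
\[
\|\sqrt\sigma\sqrt{\sigma_t}\|_1=\sum_j\sqrt{\tr(\Pi_j\sigma)\,\tr(\Pi_j\sigma_t)} .
\]
This measurement commutes with the toss, so perform it first. Let outcome $j$ have probability $\lambda_j$. Given $j$, let the toss output $t$ with probability $P_{t,j}$ and reject with probability $p_j$. Theorem \ref{thm:coin} applies to each conditional state. By concavity of $h^2$,
\begin{align*}
\min_N\Delta(\rho,N)&=\sum_j\lambda_j\bigl(\sqrt{P_{t,j}}-\sqrt{1/2}\bigr)^2
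\le2\sum_j\lambda_j(P_{t,j}-1/2)^2\\
&=O\Bigl(\sum_j\lambda_jh(p_j)^2\Bigr)=O(h(p)^2).
\end{align*}

The contractions form a convex set that is compact in the weak operator topology. The function $\Delta$ is affine and continuous in each argument, with the trace norm on $\mathcal D$. Sion's minimax theorem \cite{Sion} therefore gives one contraction $N$ with $\Delta(\rho,N)=O(h(p)^2)$ for all $\rho\in\mathcal D$.

Let $Z$ be any isometry from the inner space before the toss into the inner space after it. Using the spare qubit, put
\[
N_t=N\otimes\ket0+Z(I-N^\dagger N)^{1/2}\otimes\ket1 .
\]
This is an isometry, and $\|G_t\phi\otimes\ket0-N_t\phi/\sqrt2\|^2=\Delta(\rho,N)$ whenever $\phi$ purifies $\rho$. Adding the two values of $t$ and $\|G_\bot\phi\|^2\le p$ proves the lemma.
\end{proof}

Fix a cheater in Algorithm \ref{alg:eval} and a number $p\le1/2$. Larger $p$ are covered by taking $C\ge2$. Let $\phi$ be any pure input on which he is rejected with probability at most $p$. The operators constructed below depend on the cheater and on $p$, but not on $\phi$.

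\medskip\noindent
(1) \emph{Ideal coins.} Each toss, given that it is reached, rejects with probability at most $2p$. Use Lemma \ref{lem:ideal} with $2p$ to replace the second toss, and then the first. Each replacement acts on a state of the real run and is followed by isometries. So the final vector moves by $O(h(p))$. If $p'$ is the rejection probability of the modified run, then $\sqrt{p'}\le\sqrt p+O(h(p))=O(h(p))$. We now analyse the modified run.

\medskip\noindent
(2) \emph{The honest party's own branch.} Let $c$ be her control qubit. Let $o$ be the value for which she applies $\hat U$, so that $o=0$ for Alice and $o=1$ for Bob.

After Step 1 the state is $\sum_i\ket i_cK_i\phi$, where the $K_i$ are inner and $\sum_iK_i^\dagger K_i=I$. After Step 2 the component with $c=o$ is
\[
\frac1{\sqrt2}\sum_{s}\ket sN_sK_{o\oplus s}\,\phi .
\]
The result $s$ is now an inner record, and $\sum_s\ket sN_sK_{o\oplus s}$ is an isometry.

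In Steps 3 and 4 she uses $c$ only as a control. When $c=o$ she touches her data once, to apply $U$ to her input and to a message from the cheater. Her input register ends blank, and we omit it. So the vector $\Psi$ at the end of Step 4 satisfies
\begin{equation}\label{eq:branch}
\bra o_c\Psi=\tfrac1{\sqrt2}\,L\,U\,J\,\phi .
\end{equation}
Here $J$ is an inner isometry whose output includes that message, and $L$ is an isometry on her reply and the inner space.

\medskip\noindent
(3) \emph{The audit.} With probability $1/2$ the second coin makes her the auditor. In that case an inner isometry $N$ is applied to $\Psi$ and produces the qubit $c'$ that she receives. Hence
\[
N\Psi=\ket\Phi_{cc'}\,\xi+e,\qquad\|e\|^2=2p'.
\]
Apply $\sqrt2\,\bra{oo}_{cc'}$ and use \eqref{eq:branch}. This gives $\|\xi-\bra o_{c'}NLUJ\phi\|\le\sqrt2\|e\|$. Put
\[
T=N^\dagger\,\ket\Phi_{cc'}\bra o_{c'}\,NL .
\]
Then $T$ is a contraction that touches neither her output nor $R$. Since $\Psi=N^\dagger N\Psi$,
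\[
\|\Psi-TUJ\phi\|\le(1+\sqrt2)\|e\|=O(h(p)).
\]

\medskip\noindent
(4) \emph{The simulator.} All of Step 5 is an isometry $W$ on $c$ and the inner space. The simulator's first channel is $J$. Its second channel applies the Kraus operator $WT$ and discards everything except $E'$. On the complementary Kraus operator it outputs a fixed state.

The latter case has probability $1-\|TUJ\phi\|^2=O(h(p))$. The real final vector is within $O(h(p))$ of $WTUJ\phi$. Replacing her output by $\bot$ on rejection changes the real state by at most $p$. So the real and ideal states are at trace distance $O(h(p))$. The bound on the number of messages follows from Theorem \ref{thm:coin}. \qed

\subsection{Proof of Theorem \ref{thm:commit}}
Replace the toss by an ideal one, using Lemma \ref{lem:ideal}. As above, in the case where the honest party audits, the normalised vector just before the audit is within $O(h(p))$ of one that passes with certainty.

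For sealing, fix $b$. It suffices to treat a binary $g$, and we keep a copy of $g$ in the system $O$. In a passing vector, the value of Alice's qutrit is independent of $g$ and equals 2 with probability $1/2$. Neither register has been touched since $g$ was recorded. Hence
\[
\Pr[g=1]=2\Pr[g=1\text{ and Alice's qutrit reads }2]+O(h(p)).
\]
The probability on the right does not depend on $b$, since in that component Bob received $\ket2$.

For binding, let $\pi_b$ be twice the probability that Bob's qutrit reads $b$ after the commit stage. Keep the announced bit in $O$. A passing vector has the form $\sum_b\ket b\ket{\psi_b}\xi_b$. In such a vector, the probability of announcing $b$ is twice the probability that Bob's qutrit reads $b$. So $b$ is announced, and accepted, with probability $\pi_b+O(h(p))$. \qed

\subsection{Proof of Theorem \ref{thm:limits}}
(1) Purify the protocol. It starts from a pure product state. In each move, one party applies an isometry and sends a register. At the end, each party measures to obtain $0$, $1$ or $\bot$.

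Fix a moment between moves, and let $\psi$ be the density operator of the honest pure state on Alice's space $\mathcal A$ and Bob's space $\mathcal B$. Consider Hermitian operators $X$ on $\mathcal A$ and $Y$ on $\mathcal B$ of mean zero, with the pairing $\tr[(X\otimes Y)\psi]$. Let $\mathcal P$ consist of those $X$ such that, for all small real $s$ of either sign, a cheating Alice can bring the honest Bob to the state
\[
\tr_{\mathcal A}[(I+sX)\psi]
\]
at this moment. Define $\mathcal Q$ in the same way for a cheating Bob. Strategies can be mixed, so $\mathcal P$ and $\mathcal Q$ are real vector spaces. We claim that
\begin{equation}\label{eq:dual}
\mathcal Q^\perp\subseteq\mathcal P .
\end{equation}
In words, Alice can steer Bob's state along any observable whose mean Bob cannot shift.

If $X$ pairs to zero with every $Y$, then $\tr_{\mathcal A}[X\psi]=0$, so $X\in\mathcal P$. The same holds for $\mathcal Q$. The spaces are finite-dimensional, so \eqref{eq:dual} is equivalent to $\mathcal P^\perp\subseteq\mathcal Q$. The claim holds at the start, where the pairing vanishes. By symmetry it suffices to show that a move of Alice preserves it.

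Let her apply $V:\mathcal A\to\mathcal A_1\otimes M$ and send $M$, and mark the new objects with a subscript 1. If $Y\in\mathcal Q$, then $I_M\otimes Y\in\mathcal Q_1$, by the same strategy of Bob. So if $X\in\mathcal Q_1^\perp$, then $X'=V^\dagger(X\otimes I_M)V$ lies in $\mathcal Q^\perp\subseteq\mathcal P$. For small $s$, the operator $\tau=\tr_{\mathcal A_1}[(I+sX)\psi_1]$ is a state on $M\otimes\mathcal B$. Its marginal on $\mathcal B$ is $\tr_{\mathcal A}[(I+sX')\psi]$. Alice can reach this marginal while holding a purification of it. By Uhlmann's theorem she can then send an $M$ that gives Bob the state $\tau$. Hence $X\in\mathcal P_1$, which proves \eqref{eq:dual}.

At the end, let $Z_A$ and $Z_B$ be each party's effect for output 0 minus that for output 1. They have mean zero and pair to 1. If some $Y\in\mathcal Q$ has a nonzero pairing with $Z_A$, then Bob can bias Alice's output. Otherwise $Z_A\in\mathcal P$ by \eqref{eq:dual}, and Alice can bias Bob's output. In both cases the victim's state is at most a constant multiple of her honest state, so she never rejects.

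A bounded commitment gives a bounded coin toss. Alice commits to a uniform bit $b$, Bob announces a uniform bit $g$, Alice unveils, and the output is $b\oplus g$. If Bob cheats with $p=0$, sealing makes $g$ independent of $b$. If Alice cheats with $p=0$, binding makes $b$ independent of $g$. The output would be uniform in both cases, which we have just ruled out.

\medskip\noindent
(2) We use Kitaev's inequality \cite{ABDR,GW}. If in a bounded protocol a cheater can make Alice say ``yes'' with probability at most $\alpha$, and a cheater can make Bob say ``yes'' with probability at most $\alpha'$, then honest parties both say ``yes'' with probability at most $\alpha\alpha'$.

Cut the given protocol after $k$ messages. Let a party say ``yes'' with probability $(1+d)/2$ on output 0, with probability $(1-d)/2$ on output 1, and never otherwise. As $k\to\infty$, the honest probability of two ``yes'' answers tends to $(1+d^2)/4$. Since $\sqrt{1+d^2}>1+d^2/3$, for large $k$ some party has a strategy with
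\[
(1+d)P_0+(1-d)P_1\ge1+d^2/3 .
\]
Continuing it in any way in the uncut protocol preserves this inequality. It can be rewritten as $P_0-P_1\ge p/d+d/3$. This implies both $p\le d$ and $P_0-P_1>\sqrt p$. \qed

\subsection{Proof of Theorem \ref{thm:functions}}
Suppose that $f$ has no embedded OR, and put $\mathcal Y(x,z)=\{y:f(x,y)=z\}$. For fixed $z$, any two of these sets are equal or disjoint. So $\mathcal Y(x,z)$ is determined by $z$ and any one of its elements.

Take the simulator of Theorem \ref{thm:main} for a cheating Bob. Its first channel prepares a state with a purification $\sum_y\ket y\ket{e_y}$. After $U_f$ and Alice's measurement with result $z$, this becomes
\[
\sum_{y\in\mathcal Y(x,z)}\ket{y,z}\ket{e_y}.
\]
Put $\mu(y)=\|e_y\|^2$. For $y\in\mathcal Y(x,z)$ with $\mu(y)>0$, let $\sigma_{y,z}$ be the output of the second channel on this vector, normalised. By the observation above, it does not depend on $x$. The ideal state is then exactly that of Definition \ref{def:private}. A cheating Alice is treated in the same way.

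Conversely, suppose that \eqref{eq:or} holds with common value $z$, and that some protocol has $\omega(0)=0$. Let $\phi_{xy}$ be its final vector when both parties are purified. Let Bob run the purified protocol with his input controlled by an extra qubit, so that the final vector is
\[
(\ket0\phi_{xy_0}+\ket1\phi_{xy_1})/\sqrt2 .
\]
To Alice he looks like an honest party with a random input, so he is never rejected. Let $\mu$ and $\sigma$ be as in Definition \ref{def:private}.

On $x_0$ her output is always $z$, so his state is $\tau=\sum_y\mu(y)\sigma_{y,z}$. On $x_1$, let $\tau'$ be the part of his state that accompanies output $z$. It is a partial sum of the same terms, so $\tau-\tau'\ge0$.

Write both operators in blocks according to the extra qubit. Then $\tau'$ has trace $1/2$ and lies in the block $00$. That block of $\tau$ also has trace $1/2$. So the block $00$ of $\tau-\tau'$ vanishes, and by positivity so do its off-diagonal blocks. Hence
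\[
\tr_{\rm Alice}\ket{\phi_{x_0y_0}}\bra{\phi_{x_0y_1}}=0 .
\]
This says that Alice's reduced states in $\phi_{x_0y_0}$ and $\phi_{x_0y_1}$ have orthogonal supports.

Now let Alice cheat by running the purified protocol on $x_0$. She is never rejected, and Bob outputs $z$ on both $y_0$ and $y_1$. By Definition \ref{def:private} her two states are equal, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:svm}}
Suppose that $D_A$ and $D_B$ each occur in some pair of inputs with output $(\vec w^*,V_A,V_B)$. Then $D_A$ consists of $V_A$ and of examples with $c\,\vec w^*\cdot\vec x>1$, and likewise for $D_B$. The latter examples contribute nothing to \eqref{eq:svm} near $\vec w^*$. So $\vec w^*$ is a local minimiser for $(D_A,D_B)$, and by convexity it is the minimiser. Hence $(D_A,D_B)$ has the same output. Thus $f_{\rm SVM}$ has no embedded OR, and Theorem \ref{thm:functions} applies.

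For the classical claim, describe an example by the vector $c\,\vec x$, and put
\begin{align*}
\alpha_1&=(1,2,-2,-2),&\beta_1&=(1,-2,2,2),\\
\alpha_2&=(2,1,-2,2),&\beta_2&=(-2,1,2,-2),\\
\alpha_3&=(-2,-2,1,2),&\beta_3&=(2,2,1,-2),\\
\alpha_4&=(-2,2,2,1),&\beta_4&=(2,-2,-2,1).
\end{align*}
Suppose that the joint data contain $\alpha_i$ and $\beta_i$, and that all other examples have $i$-th coordinate 2. The $i$-th unit vector equals $(\alpha_i+\beta_i)/2$, so 0 is a subgradient of \eqref{eq:svm} there. The output is then this unit vector with support vectors $\alpha_i$ and $\beta_i$. Call it $z_i$. We obtain the following table, whose middle entry is not needed.
\[
\begin{array}{c|ccc}
&\{\beta_1,\beta_4\}&\{\beta_1,\beta_3\}&\{\beta_2,\beta_3\}\\\hline
\{\alpha_1,\alpha_2\}&z_1&z_1&z_2\\
\{\alpha_2,\alpha_4\}&z_4&\cdot&z_2\\
\{\alpha_3,\alpha_4\}&z_4&z_3&z_3
\end{array}
\]
We finish with the argument of \cite{Kushilevitz}. A party who only copies the transcript is never rejected. So, for each $i$, the transcript has the same law on the two cells marked $z_i$.

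Suppose that a prefix of the transcript has the same law on all nine cells, and that Alice speaks next. Given the prefix, her message has the same law on rows 1 and 2 because of $z_2$, and on rows 2 and 3 because of $z_4$. If Bob speaks next, use $z_1$ and $z_3$ instead. By induction the transcript is independent of the inputs. Alice's output therefore has the same law throughout the first row, although it must be $z_1$ in one cell and $z_2$ in another. \qed

\end{document}
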